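# How Far Does the Basin Reach? Sharp Radii of Attraction for the Welsch Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the Welsch estimator describe its non-convex objective on a ball of constant radius around the true regression vector. We ask how far the basin of attraction actually extends. For a Gaussian design with $n$ observations in dimension $p\ll n$, we find its radius, with the exact constant, in three settings:

(a) Under sub-Gaussian noise the radius is asymptotic to $I_1n/((p-1)\log(n/p))$. The nearest spurious local minimum obeys the same formula with a strictly larger constant $I_2$.

(b) Under noise with tail index $\ell>2$, and for $p\to\infty$, it is an explicit multiple of $(n/p)^{1-1/\ell}$.

(c) An adversary who corrupts $k$ responses can reduce it to an explicit multiple of $\sqrt{n/\Lambda}$, where $\Lambda\asymp\sqrt{kp}+k\sqrt{\log(n/k)}$.

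In fixed dimension, a single outlier can therefore shrink the radius from nearly $n$ to nearly $\sqrt n$.

## 1 Introduction

Bounded losses let a regression estimator ignore gross outliers. They are also non-convex, so the output of a descent method depends on where it starts. A standard example is the loss of Dennis and Welsch (1978),
$$l_\tau(r)=\frac{1-e^{-\tau r^2/2}}{\tau},\qquad \psi(r):=l_\tau'(r)=re^{-\tau r^2/2}.$$
Hammouda, Ndaoud and Seghouane (2024) study it under heavy-tailed noise and adversarial corruption of the responses. Their analysis rests on convexity of the objective in a small ball around the true vector $\beta^*$, which their algorithm reaches by a preliminary least absolute deviation fit. They motivate this step with a plot of a spurious local minimum.

This raises a question that the local theory does not address: *how far from $\beta^*$ is the first trap, and what creates it?*

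Convexity cannot answer it, because a bounded objective with a well of constant width and depth is convex only on balls of bounded radius. The population objective cannot answer it either: under our assumptions it has no stationary point other than $\beta^*$. The same is true of the empirical objective when there is neither noise nor contamination, since it then increases along every ray from $\beta^*$. Traps must therefore come from the way a finite design interacts with the noise and the outliers. We locate the nearest ones.

### 1.1 Related work

The closest result is due to Mei, Bai and Montanari (2018). They show that smooth non-convex regression losses have a unique stationary point in a ball of any fixed radius once $n\ge Cp\log p$, where $C$ depends on the radius. Zhang, Mei, Shi and Xu (2022) extend this type of guarantee to Huber's contamination model and treat the Welsch loss. Loh (2017) analyzes stationary points in a fixed neighborhood of $\beta^*$ and proposes a convex first stage to reach it. Montanari and Saeed (2026) study local minima when $n/p$ stays bounded, including the minima of Tukey's loss below a prescribed training error. To our knowledge, no earlier work identifies the order of the distance to the first spurious stationary point in our regime.

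For the Cauchy location likelihood, Reeds (1985) showed that extreme observations create false local maxima. Theorem 2 describes a related effect in regression, where about $p$ extreme observations act together.

Our existence proofs use quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009) with a truncated second moment, as in Reeves, Xu and Zadik (2019). The underlying fact, that a Gaussian sample has atypical one-dimensional projections, is familiar from projection pursuit (Bickel, Kur and Nadler, 2018). We obtain saddle points by the topological argument of Ważewski (1947).

### 1.2 Contributions

Section 2 identifies three mechanisms that can end the basin.

- In Section 2.1 the noise is light-tailed, and a trap is a large deviation involving many ordinary observations. We find the sharp distances to the first spurious stationary point and to the first spurious local minimum, and we show that they differ.
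- In Section 2.2 the noise has polynomial tails. The largest $p$ noise values then produce a polynomially closer trap, whose distance we compute.
- In Section 2.3 we find the closest trap that an adversary can build from $k$ responses.

The results require only $p/n\to0$ as an upper bound on the dimension. The proofs are in the Supplementary Material.

### 1.3 The basin of attraction in contaminated regression

We observe
$$Y_i=X_i^\top\beta^*+\theta_i+\xi_i,\qquad i=1,\dots,n.$$
The vector $\theta$ has at most $k$ nonzero entries and may depend on $\beta^*$, the design and the noise. The Welsch estimator $\hat\beta$ is the global minimizer of
$$f(\beta)=\frac1n\sum_{i=1}^n l_\tau(Y_i-X_i^\top\beta).$$
Lemma 2 shows that it is unique with high probability and consistent. Its *basin* is the set of starting points from which the flow $\dot\beta=-\nabla f(\beta)$ converges to $\hat\beta$. We consider three distances from $\beta^*$:

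- $R_{\rm bas}$, to the complement of the basin;
- $R_{\rm stat}$, to the stationary points of $f$ other than $\hat\beta$;
- $R_{\rm min}$, to the local minima of $f$ other than $\hat\beta$.

Clearly $R_{\rm bas}\le R_{\rm stat}\le R_{\rm min}$.

### 1.4 Notations

We write $N=n/p$ and $L=\log N$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The relation $A_n\sim B_n$ means that $A_n/B_n\to1$ in probability. The relation $A_n\asymp B_n$ means that this ratio lies w.h.p. between two positive constants. Constants $c,C$ may depend on $\tau$, on the noise law and on fixed tolerances, but not on $n,p,k$.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $X_S$ is the design restricted to the rows in $S$. The variable $G$ is standard normal, with density $\phi$. For a function $g(\xi,t)$ we set
$$\langle g\rangle=\frac1{\sqrt{2\pi}}\,\mathbf E\int_{\mathbb R}g(\xi,t)\,dt .$$
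Inside these brackets, $\psi$ and $\psi'$ are evaluated at $\xi-t$.

## 2 On the size of the basin of attraction

The following assumptions hold throughout.

**Assumption 1.** The $X_i$ are i.i.d. $\mathcal N(0,\mathrm I_p)$, with $p\ge2$, $p/n\to0$ and $k/n\to0$. The temperature $\tau>0$ is fixed.

**Assumption 2.** The $\xi_i$ are i.i.d. with unit variance and independent of the design. Their density is fixed, even, and non-increasing on $[0,\infty)$.

### 2.1 Light-tailed noise

For $\gamma,\kappa\ge0$ define
$$\mathcal I(\gamma,\kappa)=\big\langle 1-\exp(\gamma\,t\psi+\kappa\,t^2\psi')\big\rangle\in[-\infty,\infty),$$
and let
$$I_1=\sup_{\gamma\ge0}\mathcal I(\gamma,0),\qquad I_2=\sup_{\gamma,\kappa\ge0}\mathcal I(\gamma,\kappa).$$

**Theorem 1.** *Suppose that the noise is sub-Gaussian and $\theta=0$. Then $0<I_1<I_2<\infty$, and*
$$R_{\rm bas}\sim R_{\rm stat}\sim R_\xi:=\frac{I_1\,n}{(p-1)\log(n/p)},\qquad R_{\rm min}\sim\frac{I_2\,n}{(p-1)\log(n/p)} .$$

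The formula balances a probability against a count. At distance $R$ from $\beta^*$, only about $n/R$ observations have residuals small enough to affect the gradient. They fail to pull toward $\beta^*$ with probability roughly $e^{-I_1n/R}$, and the sphere of radius $R$ offers roughly $R^{p-1}$ trials. A local minimum also needs non-negative radial curvature, which accounts for the second multiplier $\kappa$. The gap $I_1<I_2$ gives a shell that contains stationary points but no local minimum.

For Gaussian noise the first constant reduces to
$$I_1=\sup_{\gamma\ge0}\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(1-e^{\gamma^2\psi(r)^2/2-\gamma r\psi(r)}\Big)dr .$$

### 2.2 Heavy-tailed noise

**Theorem 2.** *Suppose that $x^\ell\,\mathbf P(|\xi|>x)\to A^\ell$ as $x\to\infty$, for some $A>0$ and $\ell>2$. If $p\to\infty$ and $\theta=0$, then*
$$R_{\rm bas}\sim R_{\rm stat}\sim R_{\rm min}\sim R_\xi:=\frac{\sqrt e}{\tau A}\Big(1-\frac1\ell\Big)\Big(\frac np\Big)^{1-1/\ell}.$$

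This covers Student noise with more than two degrees of freedom. A vector in $\mathbb R^p$ can place the residuals of about $p$ chosen observations at the points where $|\psi|$ is largest. Each of them then pushes away from $\beta^*$ with a force proportional to its noise value. The basin ends where the $p$ largest noise values outweigh the rest of the sample. Thus the tails have a polynomial effect on the landscape, although the score $\psi$ is bounded.

### 2.3 Adversarial contamination

For $k\ge1$, let $R^{(k)}_{\rm bas}$ and $R^{(k)}_{\rm min}$ be the infima of $R_{\rm bas}$ and $R_{\rm min}$ over all $k$-sparse $\theta$. Define
$$\Lambda=\max_{|S|=k}\ \max_{\|u\|=1}\sum_{i\in S}|X_i^\top u|,\qquad R_{\rm adv}=\Big(\frac{\sqrt e\,n}{\tau\Lambda}\Big)^{1/2}.$$

**Theorem 3.** *Assume the conditions on the noise and on $p$ of Theorem 1 or of Theorem 2, and let $R_\xi$ be the corresponding radius. Then $\Lambda\asymp\sqrt{kp}+k\sqrt{\log(n/k)}$ and*
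$$R^{(k)}_{\rm bas}\asymp R^{(k)}_{\rm min}\asymp\min(R_\xi,R_{\rm adv}).$$
*Moreover:*

1. *If $R_{\rm adv}/R_\xi\to0$ in probability, then $R^{(k)}_{\rm bas}\sim R^{(k)}_{\rm min}\sim R_{\rm adv}$.*
2. *If $R_{\rm adv}/R_\xi\to\infty$ in probability, then $R^{(k)}_{\rm bas}\sim R_\xi$.*

For example, take Gaussian noise and fixed $p$. One corrupted response can reduce the radius from order $n/\log n$ to order $\sqrt n/(\log n)^{1/4}$. As $p$ grows, one outlier continues to determine the worst-case radius until $p$ reaches $n^{2/3}$, up to logarithmic factors.

**Remark 1.** All our lower bounds on the basin radius also hold for gradient descent with a small constant step. It reaches the convex region in $O(1+\|\beta_0-\beta^*\|^3)$ iterations and then converges linearly (Lemma 2). In particular, it can be started at $\beta_0=0$, with no preliminary estimator, whenever $\|\beta^*\|$ is below these bounds.

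**Remark 2.** The radii refer to the worst direction. We do not determine the volume of the set of bad starting points, nor the constant in Theorem 3 when $R_{\rm adv}\asymp R_\xi$. We also do not treat temperatures that vanish with $n$, which Hammouda et al. (2024) allow.

## Bibliography

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *FOCS*.

Bickel, P. J., G. Kur and B. Nadler (2018). Projection pursuit in high dimensions. *PNAS* 115.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dennis, J. E. and R. E. Welsch (1978). Techniques for nonlinear least squares and robust regression. *Communications in Statistics – Simulation and Computation* 7.

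Hammouda, I., M. Ndaoud and A.-K. Seghouane (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.

Krzakala, F. and L. Zdeborová (2009). Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters* 102.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics* 45.

Mei, S., Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.

Montanari, A. and B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Annals of Statistics* 13.

Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

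Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ważewski, T. (1947). Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique* 20.

Zhang, R., Y. Mei, J. Shi and H. Xu (2022). Robustness and tractability for non-convex M-estimators. *Statistica Sinica* 32.

---

# Supplementary Material

## A Technical results

Put $v=\beta-\beta^*$, $t_i=X_i^\top v$, $r_i=\xi_i+\theta_i-t_i$ and $w(r)=e^{-\tau r^2/2}/\tau$. Define
$$F(v)=\sum_i w(r_i),\qquad D(v)=v^\top\nabla F(v)=\sum_i t_i\psi(r_i),\qquad H(v)=-v^\top\nabla^2F(v)\,v=\sum_i t_i^2\psi'(r_i).$$
Since $f=1/\tau-F/n$, local minima of $f$ are local maxima of $F$. At such points $D=0$ and $H\ge0$. A subscript, as in $D_S$, restricts the sum to $S$. We take $\theta=0$ except in Lemma 2 and Section D. We write
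$$\mu=\tau^{-3/2},\qquad \psi_*=\max\psi=\psi(\tau^{-1/2})=(e\tau)^{-1/2}.$$

We use two standard inequalities.

*Bernstein's inequality* (Boucheron et al., 2013). If the $U_i$ are independent and $\sum_i\mathbf E|U_i|^j\le j!\,VB^{j-2}$ for all $j\ge2$, then $|\sum_i(U_i-\mathbf EU_i)|\le C(\sqrt{Vx}+Bx)$ with probability at least $1-2e^{-x}$.

*Gaussian matrices* (Davidson and Szarek, 2001). With probability at least $1-2e^{-s^2/2}$, the singular values of a $j\times p$ standard Gaussian matrix lie in $[\,|\sqrt j-\sqrt p|-s,\ \sqrt j+\sqrt p+s\,]$. By a union bound, w.h.p.
$$\|X\|\le2\sqrt n,\qquad \|X_S\|^2\le C\big(p+|S|\log(en/|S|)\big)\quad\text{for all }S. \tag{A.1}$$

**The population objective.** We have $\mathbf EF(v)=n\Phi(\|v\|)$ where, with $s^2=R^2+1/\tau$,
$$\Phi(R)=\frac\mu s\,\mathbf Ee^{-\xi^2/2s^2},\qquad \Phi'(R)=-\frac{\mu R}{s^3}\,\mathbf E\Big[\Big(1-\frac{\xi^2}{s^2}\Big)e^{-\xi^2/2s^2}\Big]. \tag{A.2}$$
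The last expectation is positive. Indeed, the noise law is a mixture of uniform laws on intervals $[-y,y]$, and the integral of the bracket over such an interval is $2ye^{-y^2/2s^2}$. Hence $\Phi'<0$ on $(0,\infty)$ and, taking $s^2=1/\tau$, $\mathbf E\psi'(\xi)>0$. As $R\to\infty$, both $\Phi(R)$ and $-R\Phi'(R)$ are asymptotic to $\mu/R$.

Say that $g(\xi,t)$ has *envelope* $b$ if $|\partial_t^jg|\le b(\xi)e^{-\tau(\xi-t)^2/4}$ for $j=0,1,2$. The summands of $F$, $D$ and $H$ have envelopes $C$, $C(1+|\xi|)$ and $C(1+|\xi|)^2$. Applying $t\partial_t$ to them costs one more factor $C(1+|\xi|)$.

**Lemma 1.** *Let $S(v)=\sum_ig(\xi_i,X_i^\top v)$, where $g$ has an envelope with $\mathbf Eb^2\le C$ and $b\le B$, for some $B\ge1$. Allow the rows $(\xi_i,X_i)$ to be i.i.d. from any law with density at most $C$ relative to the original one. Outside an event of probability $o(1)$, if $\|X\|\le2\sqrt n$, then for all $\|v\|\le N$,*
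$$|S-\mathbf ES|+\|\nabla S-\mathbf E\nabla S\|\le C\Big(\sqrt{\frac{npL}{1+\|v\|}}+BpL\Big).$$
*Also $|\mathbf ES|+\|\mathbf E\nabla S\|\le Cn\,\mathbf Eb/(1+\|v\|)$.*

*Proof.* For a unit vector $a$, decompose $X_1^\top a$ along $v$ and $v^\perp$. Since $|x|^j\phi(x)\le j^{j/2}$, under the original law
$$\mathbf E\Big[e^{-\tau(\xi_1-X_1^\top v)^2/4}(1+|X_1^\top a|)^j\,\Big|\,\xi_1\Big]\le\frac{C^{j+1}j!}{1+\|v\|}.$$
This bounds the expectations. It also shows that Bernstein's inequality applies to $S(v)$ and $a^\top\nabla S(v)$, with $V=Cn/(1+\|v\|)$ and scale $CB$.

Take $x=CpL$. Use a union bound over an $N^{-2}$-net of the ball for $v$ and a $1/2$-net of the sphere for $a$. The functions $S$, $\nabla S$ and their expectations are $CBn$-Lipschitz, so the discretization error is at most $CBp$. ∎

**Lemma 2.** *There is $r_0>0$ such that the following hold w.h.p., simultaneously for all $k$-sparse $\theta$.*

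*(i) $F/n$ is strongly concave on $\{\|v\|\le r_0\}$. Its global maximizer $\hat v$ is unique, and $\|\hat v\|=o(1)$.*

*(ii) Suppose that $R\le CN/L$, $kR\le n$, and $D(v)\le-cn/\|v\|$ for $r_0/2\le\|v\|\le R$. Then the gradient flow, and gradient descent with a small constant step, converge to $\hat\beta$ from every point within distance $R$ of $\beta^*$.*

*Proof.* (i) By Bernstein's inequality and a net,
$$\Big\|\frac1n\sum_i\psi'(\xi_i)X_iX_i^\top-\mathbf E\psi'(\xi)\,\mathrm I_p\Big\|\to0$$
in probability. For $\|v\|\le r_0$, at most $4nr_0+k$ indices have $|t_i|>\sqrt{r_0}$ or $\theta_i\ne0$. On all other indices, $|\psi'(r_i)-\psi'(\xi_i)|\le C\sqrt{r_0}$. By (A.1), the matrix $-\nabla^2F/n$ is within $C\sqrt{r_0}+Cr_0\log(1/r_0)+o(1)$ of $\mathbf E\psi'(\xi)\,\mathrm I_p$. This gives strong concavity for small $r_0$.

The function $w$ is a mixture of indicators of intervals, and slabs in $\mathbb R^{p+1}$ have VC dimension $O(p)$. The VC law of large numbers (Vershynin, 2018) therefore gives
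$$\sup_v|F(v)/n-\Phi(\|v\|)|=O_{\mathbf P}(\sqrt{p/n})+O(k/n).$$
Since $\Phi$ is strictly decreasing, (i) follows.

(ii) Along the flow, $\frac{d}{dt}\|v\|^2=2D(v)/n$. So the trajectory enters the ball of radius $r_0$, stays there, and converges by (i).

A gradient step of size $\sigma$ changes $\|v\|^2$ by $2\sigma D/n+\sigma^2\|\nabla F\|^2/n^2$. Since $\psi^2\le Cw$, Lemma 1 gives
$$\|\nabla F\|^2\le4n\sum_i\psi(r_i)^2\le\frac{Cn^2}{1+\|v\|}\qquad(\|v\|\le R).$$
For a small constant $\sigma$, each step has length at most $r_0/2$. Outside the ball of radius $r_0/2$, it lowers $\|v\|^2$ by at least $c\sigma/\|v\|$. Starting from $v_0$, the iterates thus enter the ball of radius $r_0$ within $O(1+\|v_0\|^3)$ steps and remain there. On that ball the update is a contraction. ∎

In view of Lemma 2, the lower bounds will follow from two drift estimates. In the settings of both Theorems 1 and 2, we will show that for each $\eta>0$ there is $c>0$ such that w.h.p.
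$$D(v)\le-\frac{cn}{\|v\|}\qquad\text{for }\ r_0/2\le\|v\|\le(1-\eta)R_\xi, \tag{A.3}$$
$$D(v)\le-(1-\eta)\frac{\mu n}{\|v\|}\qquad\text{for }\ 1/c\le\|v\|\le cR_\xi. \tag{A.4}$$

For the upper bounds we reweight the design along a hidden direction. The next lemma shows that this is undetectable when its relative entropy is smaller than the entropy of the direction. Let $\Psi(x)=x\log x-x+1$.

**Lemma 3.** *Let $(\omega_i,U_i)_{i\le n}$ be i.i.d., where $U_i\sim\mathcal N(0,\mathrm I_d)$ is independent of $\omega_i$ and $d\ge2$. Let $R\to\infty$ and $0<\delta\le1$. Let $q(\omega,t)\ge c$ satisfy $|q-1|\le C\delta$ and $\int|q-1|\,dt\le C\delta$ for every $\omega$. Suppose that, for a fixed $\eta\in(0,1)$,*
$$n\delta^2/R\le Cd\log R,\qquad n\,\mathbf E\Psi(q(\omega,RG))\le(1-\eta)(d-1)\log R .$$
*Then there is $\tilde q=q+O(\delta/R)$ with the following properties. For each unit vector $u$, the product $Z_u=\prod_i\tilde q(\omega_i,RU_i^\top u)$ is the density of a law $\mathbf P_u$ under which the $\omega_i$ keep their distribution. The mixture of the $\mathbf P_u$ over uniform $u$ is at total variation distance $o(1)$ from the original law.*

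*Proof.* Set $\tilde q=q-a_0(\omega)-a_1(\omega)\operatorname{sign}t$. Choose $a_0,a_1$ so that, for each $\omega$,
$$\mathbf E\,\tilde q(\omega,RG)=1,\qquad \mathbf E\,G\tilde q(\omega,RG)=0.$$
Since $\phi(x)$ and $x\phi(x)$ are bounded, $|a_0|+|a_1|\le C\delta/R$. In particular $\tilde q\ge c/2$ eventually.

Under $\mathbf P_u$, the variable $\log Z_u$ has mean $n\mathbf E\Psi(q)+O(n\delta^2/R^2)$ and variance at most $Cn\delta^2/R$. Let
$$\tilde Z_u=Z_u\,\mathbf 1\{Z_u\le R^{(1-\eta/2)(d-1)}\}.$$
Chebyshev's inequality gives $\mathbf E\tilde Z_u\to1$.

For fixed $\omega$, let $K(\rho)$ be the covariance of $\tilde q(\omega,RG)$ and $\tilde q(\omega,RG')$, where $G,G'$ are standard normal with correlation $\rho$. Integrating first over $G'$ given $G$ yields $|K(\rho)|\le C\delta^2/(R^2\sqrt{1-\rho^2})$. By the choice of $a_1$, the Hermite expansion has the form $K(\rho)=\sum_{j\ge2}c_j^2\rho^j$. Hence $|K(\rho)|\le4\rho^2K(1/2)$ for $|\rho|\le1/2$. Together these bounds give, with $\rho=u^\top u'$,
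$$\mathbf EZ_uZ_{u'}\le\exp\Big(\frac{Cn\delta^2\rho^2}{R^2\sqrt{1-\rho^2}}\Big).$$

Now let $u,u'$ be independent and uniform. The variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So $\mathbf P(\sqrt{1-\rho^2}\le s)\le s^{d-1}$. We split $\mathbf E\tilde Z_u\tilde Z_{u'}$ in two parts.

- By the truncation, pairs with $\sqrt{1-\rho^2}\le R^{\eta/4-1}$ contribute at most $R^{-\eta(d-1)/4}\to0$.
- The other pairs contribute at most $\mathbf Ee^{\varepsilon d\rho^2}$, where $\varepsilon=CR^{-\eta/4}\log R\to0$. The variable $G^2$ has the law of $\chi_d^2\rho^2$ with independent factors. By Jensen's inequality, this contribution is at most $\mathbf Ee^{\varepsilon G^2}\to1$.

Thus the average of $\tilde Z_u$ over $u$ tends to $1$ in $L^2$. The average of $Z_u$ is at least as large and has mean $1$, so it tends to $1$ in $L^1$. ∎

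We use Lemma 3 in both directions. Events that concern only the sample hold w.h.p. under the original law if and only if they hold w.h.p. under the mixture.

**Lemma 4.** *Let the noise be sub-Gaussian. Then $0<I_1<I_2<\infty$. For every $\eta>0$ there are functions $q_1(\xi,t)$ and $q_2(\xi,t)$, bounded above and away from zero, with $\sup_\xi\int|q_j-1|\,dt<\infty$, such that*
$$\langle\Psi(q_j)\rangle\le I_j+\eta,\qquad\langle t\psi\,q_j\rangle=0,\qquad\langle\psi'q_j\rangle>0,\qquad\langle t^2\psi'q_1\rangle<0<\langle t^2\psi'q_2\rangle .$$

*Proof.* Write $\varphi=\gamma t\psi+\kappa t^2\psi'$ and $r=\xi-t$. For every fixed $\xi$,
$$\int t\psi\,dt=-\sqrt{2\pi}\,\mu,\qquad\int t^2\psi'\,dt=2\int t\psi\,dt,\qquad\int\psi'\,dt=0. \tag{A.5}$$
For $M\ge1$ put $q=\exp(\varphi\mathbf 1_{|\xi|\le M})$ and
$$\mathcal I_M(\gamma,\kappa)=\frac\kappa M-\langle\varphi\rangle-\big\langle(e^\varphi-1-\varphi)\mathbf 1_{|\xi|\le M}\big\rangle .$$
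These smooth functions decrease to $\mathcal I$ as $M\to\infty$, and
$$\partial_\gamma\mathcal I_M=-\langle t\psi\,q\rangle,\qquad\partial_\kappa\mathcal I_M=1/M-\langle t^2\psi'q\rangle .$$

Both $t\psi$ and $t^2\psi'$ are positive on $\{0<r<\min(\xi,\tau^{-1/2}),\ \xi\le1\}$, a set of positive measure. So $\mathcal I_M\to-\infty$ as $\gamma+\kappa\to\infty$, uniformly in $M$. By compactness, the maxima of $\mathcal I_M$ over $\{\gamma\ge0,\kappa=0\}$ and over $\{\gamma,\kappa\ge0\}$ decrease to $I_1$ and $I_2$, which are finite. Take $M$ large, and let $q_1,q_2$ be the functions $q$ at the two maximizers.

*The multiplier $\gamma$ is positive.* Let $\pi_M$ be the noise density multiplied by $\mathbf 1_{[-M,M]}$. At $\gamma=0$, pairing $t$ with $-t$ gives
$$\sqrt{2\pi}\,\langle t\psi\,q\mathbf 1_{|\xi|\le M}\rangle=\iint_{rt>0}t\psi(r)e^{\kappa t^2\psi'(r)}\big[\pi_M(r+t)-\pi_M(r-t)\big]dr\,dt<0,$$
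by Assumption 2. The part $|\xi|>M$ is non-positive by (A.5). So $\partial_\gamma\mathcal I_M>0$ at $\gamma=0$. Both maximizers therefore have $\gamma>0$ and $\langle t\psi\,q\rangle=0$.

*Entropy.* At the second maximizer, $\langle t^2\psi'q_2\rangle\ge1/M$, with equality if $\kappa>0$. At both maximizers we thus have $\langle\varphi q\rangle=\kappa/M$. This gives $\langle\Psi(q)\rangle=\mathcal I_M\le I_j+\eta$.

*Tangential curvature.* Fix $|\xi|\le M$. Since $\kappa\ge0$, we have $\psi'q\ge\psi'e^{\gamma t\psi}$ pointwise. Each $y\in(0,\psi_*)$ equals $\psi(r)$ at two points $0<r_-<r_+$. Substituting $y=|\psi(r)|$ on the four monotone branches gives
$$\int\psi'(r)e^{\gamma(\xi-r)\psi(r)}dr=\int_0^{\psi_*}2\cosh(\gamma\xi y)\big(e^{-\gamma r_-y}-e^{-\gamma r_+y}\big)dy>0 .$$
With (A.5), this proves $\langle\psi'q_j\rangle>0$.

*Radial curvature.* For $\kappa=0$, integrate $1-q$ by parts in $t$ when $|\xi|\le M$, and use (A.5) otherwise. This gives
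$$\mathcal I_M(\gamma,0)=\gamma\,\langle(t\psi-t^2\psi')q\rangle .$$
At the first maximizer, therefore, $\langle t^2\psi'q_1\rangle=-\mathcal I_M/\gamma<0$.

Finally, sub-Gaussianity makes $\mathcal I$ finite and smooth for all $\gamma$ and small $\kappa$. We have $\partial_\gamma\mathcal I(0,0)=\mu$, so $I_1>0$. The last identity also holds with $M=\infty$. At the maximizer $\gamma_*$ of $\mathcal I(\cdot,0)$, it gives $\partial_\kappa\mathcal I(\gamma_*,0)=I_1/\gamma_*>0$. Hence $I_2>I_1$. ∎

## B Proof of Theorem 1

By Markov's inequality, w.h.p. the rows with $|\xi_i|>L$ contribute at most $C\sum_i\xi_i^2\mathbf 1_{|\xi_i|>L}\le p$ to each of $F,D,H$, uniformly in $v$. Let $\check F,\check D,\check H$ be the sums over the other rows.

Let $S$ be any of these three sums. Apply Lemma 1 with $B=CL^3$ to $S$ and to $v^\top\nabla S$. This gives w.h.p.
$$\|\nabla S(v)\|+|v^\top\nabla S(v)|\le CpL^4\qquad\text{on the shell }\ N/L^3\le\|v\|\le N. \tag{B.1}$$

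**Lower bounds.** For $r_0/2\le\|v\|\le N/L^3$ we have $n/\|v\|\ge pL^3$. Lemma 1 with $B=CL$ then gives, uniformly in this range,
$$D(v)=(1+o(1))\,n\|v\|\Phi'(\|v\|). \tag{B.2}$$

Now fix $\varepsilon>0$ and $\gamma,\kappa\ge0$ with $\mathcal I(\gamma,\kappa)>-\infty$. For $v$ in the shell, $X_i^\top v$ has density $\phi(t/\|v\|)/\|v\|$. Dominated convergence gives
$$\mathbf E\exp\big(\gamma\check D(v)+\kappa\check H(v)\big)=\Big(1-\frac{\mathcal I(\gamma,\kappa)+o(1)}{\|v\|}\Big)^n .$$

Choose radii in geometric progression with ratio $1+L^{-4}$. At most $L^5$ of them cover the shell. On each corresponding sphere choose an $L^{-4}$-net, of size at most $(CNL^4)^{p-1}$. The logarithm of the total number of points is at most $(1+o(1))(p-1)L$. By (B.1), moving to the net changes $\check D$ and $\check H$ by $O(p)$. Markov's inequality and a union bound show that w.h.p., throughout the shell,
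$$\gamma D(v)+\kappa H(v)\le(1+\varepsilon)(p-1)L-\big(\mathcal I(\gamma,\kappa)-\varepsilon\big)\frac n{\|v\|}. \tag{B.3}$$

We use (B.2) and (B.3) with three choices of multipliers, taking $\varepsilon$ small in each case.

- The choice $(\gamma_*,0)$ gives (A.3). By Lemma 2, $R_{\rm bas}\ge(1-\eta)R_\xi$.
- The choice $(\gamma,0)$ with $\gamma$ small gives (A.4), because $\mathcal I(\gamma,0)/\gamma\to\mu$.
- The maximizer defining $I_2$ gives the lower bound on $R_{\rm min}$, because the left side of (B.3) is non-negative at a local maximum of $F$.

**The planted landscape.** Fix $j\in\{1,2\}$, take $q=q_j$ from Lemma 4, and set
$$R=\frac{(I_j+2\eta)\,n}{(p-1)L}.$$
Then $\log R\sim L$ and $n\mathbf E\Psi(q(\xi,RG))\le(n/R)\langle\Psi(q)\rangle$. So Lemma 3 applies with $\omega_i=\xi_i$, $U_i=X_i$ and $\delta=1$.

Work under $\mathbf P_u$, in the coordinates
$$v=(1+h)(Ru+z),\qquad z\perp u,\quad |h|\le\tfrac12,\quad\|z\|\le\tfrac12 .$$
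In these coordinates $\partial_hF=D/(1+h)$. Given $\xi_i$, the variable $RX_i^\top u$ has density $R^{-1}\phi(t/R)(q(\xi_i,t)+O(1/R))$, and $X_i^\top z$ is an independent Gaussian. Hence the expectations of $(R/n)F$ and $(R/n)\partial_hF$ converge uniformly to $\bar F(h,\|z\|)$ and $\partial_h\bar F(h,\|z\|)$, where
$$\bar F(h,\zeta)=\big\langle q\;\mathbf E_G\,w\big(\xi-(1+h)(t+\zeta G)\big)\big\rangle .$$

The fluctuations are uniformly negligible. At a fixed point, the summands of $\check F$ and $\check D$ have $m$-th absolute moments at most $C^m m!/R$. By Bernstein's inequality, a deviation of size $\varepsilon n/R$ has probability at most $2e^{-c\varepsilon^2pL}$. An $L^{-4}$-net of the $(h,z)$ region has only $e^{O(p\log L)}$ points. The bound (B.1) holds under the mixture by Lemma 3, and it makes the discretization error $O(p)=o(n/R)$. So, in probability and uniformly on the region,
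$$\frac RnF-\bar F\to0,\qquad\frac Rn\partial_hF-\partial_h\bar F\to0. \tag{B.4}$$

The function $\bar F$ is smooth and even in $\zeta$, and $\partial_h\bar F(0,0)=\langle t\psi\,q\rangle=0$. Therefore
$$\bar F(h,\zeta)=\bar F(0,0)+c_1h^2-c_2\zeta^2+O(|h|^3+|\zeta|^3),$$
where $c_1=-\frac12\langle t^2\psi'q\rangle$ and $c_2=\frac12\langle\psi'q\rangle>0$.

**A local minimum of the loss.** For $j=2$ we have $c_1<0$. By (B.4), for every small fixed $\varepsilon$, the maximum of $F$ on $\{h^2+\|z\|^2\le\varepsilon^2\}$ is w.h.p. attained in the interior.

**A stationary point.** For $j=1$ we have $c_1>0$. Consider the cylinder $|h|\le\varepsilon$, $\|z\|\le2\varepsilon\sqrt{c_1/c_2}$. For small fixed $\varepsilon$, (B.4) gives two facts w.h.p.:

- every value of $F$ on the lateral boundary is below every value on the axis $z=0$;
- $\partial_hF>0$ on the cap $h=\varepsilon$, and $\partial_hF<0$ on the cap $h=-\varepsilon$.

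Run the gradient ascent flow of $F$, in the coordinates $(h,z)$, from each point of the axis. A trajectory can leave the cylinder only by crossing a cap transversally. The starting points whose first exit is through a given cap therefore form a relatively open set, which contains one endpoint of the axis. These two sets are disjoint, so they cannot cover the connected axis. Some trajectory stays in the cylinder forever, and its limit points are stationary.

In both cases, the point found has norm between $(1-\varepsilon)R$ and $(1+\varepsilon)(R+1)$, so it differs from $\hat v$. Its existence is an event that concerns only the sample. By Lemma 3 it also holds w.h.p. under the original law. Letting $\varepsilon,\eta\to0$ completes the proof. ∎

## C Proof of Theorem 2

Let $\alpha=1-1/\ell>1/2$ and $x_n=AN^{1/\ell}$. Since $p\to\infty$ and $\ell>2$, Chebyshev's inequality gives, for each fixed $s>0$,
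$$\#\{i:|\xi_i|>sx_n\}\sim s^{-\ell}p,\qquad\sum_i(|\xi_i|-sx_n)_+\sim\frac{s^{1-\ell}}{\ell-1}\,px_n. \tag{C.1}$$
The definition of $R_\xi$ can be written as
$$\frac{\mu n}{R_\xi}=\psi_*\frac{\ell}{\ell-1}\,px_n .$$

**Lower bound.** Fix a small $\varepsilon\in(0,1/\ell)$ and let $T=\{i:|\xi_i|>N^{(1-\varepsilon)/\ell}\}$. W.h.p.,
$$|T|+\|X_T\|^2\le CpN^\varepsilon,\qquad\sum_{i\in T}|\xi_i|\le pN^{1/\ell+\varepsilon}.$$
Lemma 1 with $B=CN^{(1-\varepsilon)/\ell}$ gives, uniformly for $r_0/2\le\|v\|\le2R_\xi$,
$$D_{T^c}(v)=(1+o(1))\,n\|v\|\Phi'(\|v\|). \tag{C.2}$$
If $\|v\|\le N^{\alpha-2\varepsilon}$, then $|D_T|\le C\sum_T|\xi_i|=o(n/\|v\|)$.

Consider next $N^{\alpha-2\varepsilon}\le\|v\|\le2R_\xi$, and put $y_i=|\psi(r_i)|/\psi_*\in[0,1]$. Given the noise, $\mathbf Ey_i\le C/\|v\|$. Use $e^{\lambda y}\le1+e^\lambda y$ with $\lambda=(\alpha-3\varepsilon)L$ to obtain
$$\mathbf P\Big(\sum_{i\in T}y_i\ge m\,\Big|\,\xi\Big)\le e^{Cp}N^{-(\alpha-3\varepsilon)m}. \tag{C.3}$$
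An $N^{-2\varepsilon}$-net of this region has at most $(CN^{\alpha+2\varepsilon})^p$ points. Moving to the net changes $\sum_Ty_i$ by at most $C|T|^{1/2}\|X_T\|N^{-2\varepsilon}=o(p)$. Hence w.h.p., uniformly on the region,
$$\sum_{i\in T}y_i\le\frac{\alpha+3\varepsilon}{\alpha-3\varepsilon}\,p .$$

Since $t_i=\xi_i-r_i$ and $r\psi(r)$ is bounded, for every $s>0$ we have
$$|D_T|\le\psi_*\Big(sx_n\sum_{i\in T}y_i+\sum_i(|\xi_i|-sx_n)_+\Big)+C|T|. \tag{C.4}$$
Taking $s=1$ gives $|D_T|\le(1+O(\varepsilon))\,\mu n/R_\xi$. Together with (C.2), this proves (A.3) and (A.4). Lemma 2 then gives the lower bound on $R_{\rm bas}$. We have also shown that
$$|D(v)|\le Cpx_n\qquad\text{for }\ R_\xi/2\le\|v\|\le2R_\xi. \tag{C.5}$$

**Aligning the extreme observations.** Fix $\eta\in(0,1/2)$ and put $R=(1+\eta)R_\xi$. Let
$$J=\{i:s_1x_n<|\xi_i|\le s_2x_n\}\subset T .$$
By (C.1), we can take $s_1>1$ close to $1$ and $s_2$ large so that w.h.p.
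$$|J|\le(1-c)p,\qquad\psi_*\sum_{i\in J}|\xi_i|\ge(1+\eta/2)\frac{\mu n}R. \tag{C.6}$$
The singular values of $X_J$ are then w.h.p. of order $\sqrt p$. Let $v_\circ$ be the minimum-norm solution of
$$\xi_i-X_i^\top v=\operatorname{sign}(\xi_i)/\sqrt\tau,\qquad i\in J .$$
It satisfies $\|v_\circ\|\le Cx_n=o(R)$. It is orthogonal to $V=\ker X_J$, whose dimension $d$ is at least $cp$.

Condition on $J$ and its rows. The other $n-|J|\sim n$ rows are i.i.d., with the noise conditioned to avoid the window defining $J$. We apply Lemma 3 to them. Let $U_i$ be the projection of $X_i$ on $V$, and let $\omega_i$ consist of $\xi_i$ and the projection of $X_i$ on $V^\perp$. Take
$$q(\omega_i,t)=1+\delta\exp\big(-(\xi_i-X_i^\top v_\circ-t)^2/2\big),\qquad\delta^2=\frac{c\,dR\log R}{n}\to0 .$$
Since $\mathbf E\Psi(q)\le C\delta^2/R$, the hypotheses hold for small $c$.

Under $\mathbf P_u$, with $u\in V$, consider the cylinder
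$$v=(1+h)(v_\circ+Ru+z),\qquad z\perp u,\quad\|z\|\le\zeta,\quad0\le h\le K/x_n .$$
The constants $\zeta\le1$ and $K$ are chosen below. On the cylinder, $\|v\|\sim R$ and $\partial_hF=D/(1+h)$. We show that the maximum of $F$ over the cylinder is attained in its interior.

**The two caps.** Under $\mathbf P_u$, the bound (C.3) remains valid for $T\setminus J$, because $\tilde q$ is bounded. The caps have an $N^{-2\varepsilon}$-net with at most $(CN^{2\varepsilon})^p$ points. So w.h.p. $\sum_{T\setminus J}y_i\le C\varepsilon p$ on both caps. The bound (C.4) for $T\setminus J$, with $s=\varepsilon^{-1/2}$, gives $|D_{T\setminus J}|\le C\sqrt\varepsilon\,px_n$. For small $\varepsilon$, (C.2) then shows that on both caps
$$\Big|D_{J^c}+\frac{\mu n}R\Big|\le\frac\eta8\cdot\frac{\mu n}R .$$

We turn to the rows in $J$. For them,
$$D_J=\sum_{i\in J}\xi_i\psi(r_i)+O(p),\qquad\sum_{i\in J}|X_i^\top z|\le C\zeta p .$$
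At $h=0$, $z=0$, we have $\xi_i\psi(r_i)=\psi_*|\xi_i|$ for all $i\in J$. Hence, on the inner cap,
$$D_J\ge\psi_*\sum_{i\in J}|\xi_i|-C\zeta px_n-Cp .$$
At $h=K/x_n$, $z=0$, we have $|r_i|\ge K-2/\sqrt\tau$ for all $i\in J$. Choosing $K=K(\zeta)$ large gives $D_J\le C\zeta px_n$ on the outer cap.

Recall that $px_n\asymp n/R$. By (C.6), for small $\zeta$ we have $D>0$ on the inner cap and $D<0$ on the outer cap. So neither cap contains a maximizer.

**The lateral boundary.** Put $W=\delta n/R\asymp\sqrt{npL/R}$. Then $W\gg p$. Also $W\gg n/R^2$, because $\delta^2R^2\asymp LR^3/N\to\infty$.

Take $h=0$ and $i\notin J$. Before reweighting, $X_i^\top u$ is independent of $(\xi_i,X_i^\top v_\circ,X_i^\top z)$. Integrate over it first, and use $\|v_\circ\|=o(R)$. This gives, uniformly in $z$,
$$\mathbf E_u\,w(r_i)=\Phi_\circ(\|v\|)+\frac\delta R\Big(\frac{c_\tau}{\sqrt{1+1/\tau+\|z\|^2}}+o(1)\Big).$$
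Here $c_\tau>0$, and $\Phi_\circ$ is the function (A.2) for the conditioned noise law. In particular $|\Phi_\circ'|\le C/R^2$ on the cylinder. So the mean of $F_{J^c}$ at $z=0$ exceeds its mean at every $z$ with $\|z\|=\zeta$ by at least $cW$.

By Lemma 1, the centered function $F_{J^c}-\mathbf E_uF_{J^c}$ is w.h.p. $CW$-Lipschitz in $z$. On a $1/L$-net of $\{\|z\|\le\zeta\}$, Bernstein's inequality bounds it by
$$C\big(\sqrt{np\log L/R}+p\log L\big)=o(W).$$
It is therefore $o(W)$ uniformly in $z$.

Finally, $0\le F_J\le p/\tau$. By (C.5), varying $h$ over $[0,K/x_n]$ changes $F$ by $O(p)$. Both effects are $o(W)$. Hence every value of $F$ on the lateral boundary is below its value at $h=0$, $z=0$.

It follows that $F$ has a local maximum of norm $(1+o(1))R$. By Lemma 3, the same holds w.h.p. under the original law. Since $\eta$ is arbitrary, the theorem follows. ∎

## D Proof of Theorem 3

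The upper bound on $\Lambda$ follows from (A.1). For the lower bound, $\Lambda$ is at least $\|X_1+\dots+X_k\|$, and at least the sum of the $k$ largest values of $|X_{i1}|$. In particular $\Lambda/k\to\infty$ and $\Lambda/n\to0$. So $R_{\rm adv}\to\infty$ and $\sqrt{kn}=o(n/R_{\rm adv})$.

Write $F^0,D^0$ for the functions $F,D$ at $\theta=0$. The definition of $R_{\rm adv}$ reads $\psi_*\Lambda=\mu n/R_{\rm adv}^2$.

**Lower bounds.** Let $\theta$ have support $S$. Removing the clean terms indexed by $S$ changes $D^0$ by at most $C\sum_S(1+|\xi_i|)\le C\sqrt{kn}$. The corrupted terms add at most $\psi_*\Lambda\|v\|$. Thus, uniformly in $\theta$ and in $0<\|v\|\le R_{\rm adv}$,
$$D(v)\le D^0(v)+\frac{\mu n}{\|v\|}\Big(\frac{\|v\|^2}{R_{\rm adv}^2}+o(1)\Big).$$
Combine this with (A.3) and (A.4), which hold for $D^0$. The hypothesis of Lemma 2(ii) is then satisfied up to each of the following radii:

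- $c\min(R_\xi,R_{\rm adv})$, in all cases, by (A.3);
- $(1-\eta)R_\xi$, when $R_{\rm adv}/R_\xi\to\infty$, by (A.3);
- $(1-\eta)R_{\rm adv}$, when $R_{\rm adv}/R_\xi\to0$. Here we use (A.3) for $\|v\|\le1/c$ and (A.4) beyond, together with $(1-\eta)^2<1-\eta$.

This proves all the lower bounds.

**Upper bounds.** The choice $\theta=0$ gives the upper bounds in terms of $R_\xi$. In both settings $R_\xi\le CN/L$. It therefore suffices to prove the following: for each $\eta>0$ there is $c>0$ such that w.h.p., if $R_{\rm adv}\le cN/L$, some $\theta$ creates a spurious local maximum of $F$ of norm at most $(1+2\eta)R_{\rm adv}$.

Choose a set $S$ of size $k$, signs $\sigma_i$ and a unit vector $u$ such that $\sum_{i\in S}\sigma_iX_i=\Lambda u$. Put $R=(1+\eta)R_{\rm adv}$. By Lemma 1, and since $k=o(n/R)$,
$$\sup_{1/2\le\|y\|\le2}\Big|\frac{R}{\mu n}F^0_{S^c}(Ry)-\frac1{\|y\|}\Big|\le C\sqrt c+o(1).$$

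The function
$$y\mapsto\frac1{\|y\|}+(u^\top y-1)-2(u^\top y-1)^2$$
has zero gradient at $y=u$, where its Hessian has eigenvalues $-2$ and $-1$. It depends only on $u^\top y$ and $\|y\|$, so this strict local maximum is uniform in the dimension. Define
$$Q(x)=\frac{\mu n}R\Big[\Big(\frac xR-1\Big)-2\Big(\frac xR-1\Big)^2\Big].$$
Given $\varepsilon>0$, for $c$ small enough the function $F^0_{S^c}(v)+Q(u^\top v)$ has a local maximum $v_0$ with $\|v_0-Ru\|\le\varepsilon R$. At this point,
$$Q'(u^\top v_0)=\frac{1+O(\varepsilon)}{(1+\eta)^2}\,\psi_*\Lambda .$$
Take $\varepsilon$ small compared with $\eta$. Then there is $r\in(0,\tau^{-1/2})$ with $\psi(r)\Lambda=Q'(u^\top v_0)$, and $\psi'(r)$ is bounded below by a positive constant.

Let the adversary choose $\theta_i$, for $i\in S$, so that the $i$-th residual at $v_0$ equals $\sigma_ir$. For sufficiently small $\Delta$, Taylor's formula and the Cauchy–Schwarz inequality give
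$$
\begin{aligned}
F_S(v_0+\Delta)-F_S(v_0)&\le\psi(r)\Lambda\,u^\top\Delta-\frac{\psi'(r)}4\sum_{i\in S}(X_i^\top\Delta)^2\\
&\le Q'(u^\top v_0)\,u^\top\Delta-\frac{\psi'(r)\Lambda^2}{4k}(u^\top\Delta)^2 .
\end{aligned}
$$
Since $|Q''|=4\mu n/R^3\le C\Lambda/R=o(\Lambda^2/k)$, the right side is at most $Q(u^\top(v_0+\Delta))-Q(u^\top v_0)$. Therefore $v_0$ is a local maximum of $F=F^0_{S^c}+F_S$. Its norm tends to infinity, so it differs from $\hat v$, and it is at most $(1+2\eta)R_{\rm adv}$. ∎
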